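\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{{\mathbb E}}
\newcommand{\II}{{\mathbb I}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\nn}{{\mathfrak n}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Nonparametric empirical Bayes estimation in arbitrary scale families: Laguerre coefficients without unbiased estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized Laguerre empirical Bayes method needs an exact solution of an integral equation for each basis function, and such solutions are found one family at a time. We ask what can be achieved in an arbitrary scale family $X=\theta Z$, where no useful solution need exist. For priors on a compact subinterval of $(0,\infty)$, the answer is governed by the lighter tail of $\ln Z$. If $\EE Z^{\kappa}<\infty$ for a single $\kappa\ne0$, the Laguerre coefficients can be estimated with risk $N^{-1+o(1)}$, and the Bayes rule under local smoothness $r$ with risk $N^{-2r/(2r+1)+o(1)}$, whatever the zeros or the decay of the Mellin transform of $Z$. If one tail of $\ln Z$ decays at least like $\exp(-\kappa x^\gamma)$, $\gamma<1$, the exponents become $\gamma$ and $2r\gamma/(2r+\gamma)$. With no tail condition, every smooth family admits the risk $\exp\{-(2-o(1))\sqrt{\ln N\ln\ln N}\}$. We construct families showing that these exponents and the constant $2$ cannot be improved.

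\medskip
\noindent{\bf AMS Subject Classification: 62C12, 62G05, 62G20}
\end{abstract}

\section{Introduction}

In an empirical Bayes (EB) problem, unobserved parameters $\theta_1,\dots,\theta_N$ are drawn independently from an unknown prior, and each produces an observation $X_i$ with a known conditional density $q(x\mid\theta_i)$. The sample is used to estimate the Bayes rule $t(y)=\EE(\theta\mid X=y)$ at a new observation $y$. The excess posterior risk of an estimator $\widehat t$ is $\EE[\widehat t-t(y)]^2$.

Extending the linear EB estimator of Robbins~(1983), Benhaddou and Connell~(2021) approximate $t$ by a combination of generalized Laguerre functions $\varphi^{(a)}_l$. The only inputs to their method that are not plain expectations of functions of $X$ are the coefficients
\begin{equation}\label{cl}
c_l=\EE\big[\theta\,\varphi_l^{(a)}(X)\big].
\end{equation}
They estimate $c_l$ by the sample mean of a function $U_l$ satisfying
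\begin{equation}\label{ueq}
\EE[U_l(X)\mid\theta]=\theta\,\EE\big[\varphi^{(a)}_l(X)\mid\theta\big]\qquad\text{for all }\theta .
\end{equation}
They solve \eqref{ueq} in six examples, five of which are scale families, and the growth of the norms of the $U_l$ enters the exponent of their rate. This raises a question. \emph{In a scale family for which \eqref{ueq} has no useful solution, how well can $c_l$ and $t(y)$ be estimated, and which feature of the family decides?}

Earlier work is of two kinds. The first treats general families through exact equations such as \eqref{ueq}. It includes Pensky~(1997), Pensky~(2000) on location and scale parameters, and Benhaddou and Pensky~(2013). In a scale family an exact solution involves division by the Mellin transform of the noise, so this route requires control of the resulting ratio. The second kind obtains nearly parametric rates from the special structure of exponential families, as in Singh~(1979), Jiang and Zhang~(2009) and Chen and Wu~(2026). Closest to us is Theorem~3 of Kang, Polyanskiy and Teh~(2026). By polynomial approximation it gives integrated regret $N^{-1+o(1)}$ for the exponential of a bounded normal mean, that is, for the lognormal scale family. We know of no earlier result that determines the attainable rate for scale families described only by a tail condition.

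In the present work we answer the question for priors on a compact interval. We solve \eqref{ueq} approximately, in such a way that a value of the Mellin transform is only ever divided by a value of at least the same modulus. The maximum principle supplies such values, and Lagrange interpolation combines them. As a result, one power moment of the noise, positive or negative, is enough to estimate the Bayes rule with the exponent $2r/(2r+1)$ of ordinary density estimation. Without a power moment the problem can be much harder, even for infinitely smooth noise, and we find the worst-case loss exactly at the level of exponents.

Several ingredients have precedents. We take the polynomial approximation of the target from Kang, Polyanskiy and Teh~(2026). Ignatiadis and Wager~(2022) use biased linear estimators of EB functionals. In deconvolution, Meister~(2007) and Delaigle and Meister~(2011) use polynomials to reach frequencies at which the noise transform vanishes, and Belomestny and Goldenshluger~(2021) invert along lines off the imaginary axis. Our lower bounds use priors with matching moments, as in Cai and Low~(2011).

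\subsection{Layout of the paper}
Section 2 constructs the estimators and gives examples. Section 3 bounds the bias and the variance, states the upper and lower bounds for the risk, and discusses them. All proofs are in the Appendix.

\subsection{Notation}
We write $x_+=\max(x,0)$, $\|\cdot\|_j$ for the $L^j(\mathbb R)$ norm, $\|\mu\|$ for the total variation norm of a measure, $\delta_x$ for a point mass, and $\nn_\sigma$ for the $N(0,\sigma^2)$ density. Positive constants $c,C$ do not depend on $N$ or on the prior. Throughout,
\[
L=\ln N,\qquad \ell_N=L/\ln L,\qquad S_N=\sqrt{L\ln L}.
\]
The function $\varphi_l^{(a)}(x)$ is $x^{a/2}e^{-x/2}$ times a polynomial of degree $l$. We take $a>0$.

\section{Estimation Algorithm}

Let $X=(\theta Z)^\nu$, where $\nu\neq0$ is known and $Z>0$ is independent of $\theta$ with a known density. The power $\nu$ allows $\theta$ to be a rate. Suppose that $\theta$ lies in a known compact subinterval of $(0,\infty)$, which after rescaling is $[e^{-B},e^B]$ with $B>0$. Put
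\[
W=\nu^{-1}\ln X=u+\xi,\qquad u=\ln\theta,\qquad \xi=\ln Z,\qquad w_0=\nu^{-1}\ln y .
\]
Let $f$ be the density of $\xi$, and let $\cG$ be the set of all laws $G$ of $u$ on $[-B,B]$. Then
\[
t(y)=\frac{\Psi(w_0)}{p(w_0)},\qquad p(w)=\int f(w-u)\,dG(u),\qquad \Psi(w)=\int e^uf(w-u)\,dG(u).
\]
For $0<\gamma\le1$ we consider the following condition on the family.

\medskip
\noindent{\bf Assumption A($\gamma$).} For some $\kappa>0$, at least one of $\EE\exp\{\kappa\,\xi_+^\gamma\}$ and $\EE\exp\{\kappa(-\xi)_+^\gamma\}$ is finite.
\medskip

Thus A(1) says that $Z$ has a finite moment of some nonzero real order.

\subsection{An approximate solution of the integral equation}

Let $m(z)=\EE e^{z\xi}$. For the test function $e^{sw}$, the formal solution of \eqref{ueq} is $e^{(s+1)w}m(s)/m(s+1)$. The denominator may be undefined, zero, or far smaller than the numerator. We therefore replace the point $s+1$ by several points near $s$.

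Assume that $\EE\exp\{\kappa\xi_+^\gamma\}<\infty$. Fix integers $k,n\ge1$ and numbers $T,\rho$ with
\begin{equation}\label{par}
T\ge B,\qquad 0<\rho\le1,\qquad 6\rho\le\kappa T^{\gamma-1}.
\end{equation}
The function $m_T(z)=\EE[e^{z\xi}\II(\xi\le T)]$ is analytic for $\re z>0$. Let $s=2\rho+i\omega$ with $\omega\in\mathbb R$. By the maximum principle there are points $z_j=z_j(s)$ such that
\begin{equation}\label{nodes}
|z_j-s|=j\rho/n,\qquad |m_T(z_j)|\ge|m_T(s)|,\qquad j=0,\dots,n .
\end{equation}
On each circle take the admissible point for which $z_j-s$ has the least argument in $[0,2\pi]$. This argument is lower semicontinuous in $\omega$, so the choice is measurable. Let $P_0,\dots,P_n$ be the Lagrange basis polynomials for these nodes, and define
\begin{equation}\label{D}
\cD g=\sum_{d=0}^k\frac{g^{(d)}(s)}{d!},\qquad b_j(s)=\cD P_j .
\end{equation}

Let $\phi$ be a bounded continuous real function such that $\phi(w)e^{-2\rho w}$ and its Fourier transform
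\[
\widetilde\phi(\omega)=\frac1{2\pi}\int\phi(w)e^{-sw}dw
\]
are integrable. Then $\phi(w)=\int\widetilde\phi(\omega)e^{sw}d\omega$. With the convention $0/0=0$, set
\begin{equation}\label{U}
U_\phi(w)=\II(w\le T)\,\re\int\widetilde\phi(\omega)\sum_{j=0}^n b_j(s)\,\frac{m_T(s)}{m_T(z_j)}\,e^{z_jw}\,d\omega .
\end{equation}

If instead the left tail of $\xi$ is the light one, change the signs of $W$, $u$, $\xi$ and of the argument of $\phi$. Then $\theta=e^{-u}$, and we insert $(-1)^d$ in \eqref{D}. This affects none of the bounds below, so we treat only the first case.

\subsection{Estimation of the Laguerre coefficients and of the Bayes rule}

For $\phi_l(w)=\varphi_l^{(a)}(e^{\nu w})$, we estimate \eqref{cl} by
\begin{equation}\label{chat}
\widehat c_l=N^{-1}\sum_{j=1}^NU_{\phi_l}(W_j).
\end{equation}

Let $\cG_0(Q)$ be the set of $G\in\cG$ with $p(w_0)\ge1/Q$. For $r>0$, let $\cG_r(Q)$ consist of those $G\in\cG_0(Q)$ for which $p\le Q$ and each of $p,\Psi$ differs from some polynomial of degree less than $r$ by at most $Q|w-w_0|^r$ on $|w-w_0|\le1/Q$.

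Since the smoothness is local, we use a local test function for $t(y)$. Take $\cK\in C^\infty$ supported on $[-1,1]$, with $\int\cK=1$ and $\int v^j\cK(v)dv=0$ for $1\le j<r$. With $\phi(w)=h^{-1}\cK((w-w_0)/h)$, put
\begin{equation}\label{that}
\widehat\Psi=N^{-1}\sum_{j=1}^NU_\phi(W_j),\qquad \widehat p=N^{-1}\sum_{j=1}^N\phi(W_j),\qquad
\widehat t=\frac{\widehat\Psi}{\max(\widehat p,1/Q)} .
\end{equation}

\subsection{Examples}

\begin{example}
The uniform and Pareto families have $\nu=1$. The exponential, Rayleigh and Weibull families, as parametrized by Benhaddou and Connell~(2021), have $\nu<0$ and $1/Z$ exponentially distributed. All five satisfy {\rm A(1)}.
\end{example}

\begin{example}\label{exb}
Assumption {\rm A(1)} holds if $Z$ is bounded above, is bounded away from zero, or has a finite mean. It also holds whenever the marginal density of $X$ is bounded, since then $\EE X^{-1/2}<\infty$ and so $\EE Z^{-\nu/2}<\infty$.
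\end{example}

\begin{example}
The density $f(x)\propto\exp(-|x|^\gamma)$ with $\gamma<1$ satisfies {\rm A($\gamma$)} but not {\rm A(1)}. The log-Cauchy family satisfies no {\rm A($\gamma$)}, and is covered by Theorem~\ref{th3}.
\end{example}

\section{Minimax convergence rates}

For a class $\mathcal C$ of priors, define the minimax risks
\[
R_N(c_l)=\inf_{\widehat c}\sup_{G\in\cG}\EE(\widehat c-c_l)^2,\qquad
R_N(y;\mathcal C)=\inf_{\widehat t}\sup_{G\in\mathcal C}\EE[\widehat t-t(y)]^2 .
\]
In the next three lemmas \eqref{par} is in force, and constants depend only on $B$, $\gamma$, $\kappa$ and $\EE\exp\{\kappa\xi_+^\gamma\}$. We write
\[
\Lambda=(k+1)\rho^{-k}(4e)^n,\qquad e_k(u)=\sum_{d=0}^ku^d/d! .
\]

\subsection{Evaluation of the bias term}

\begin{lemma}\label{lem1}
For all $\omega$ and all $|u|\le B$,
\[
\sum_{j=0}^n|b_j(s)|\le\Lambda,\qquad
\Big|\sum_{j=0}^nb_j(s)e^{z_ju}-e^{su}e_k(u)\Big|\le 2e^{4B}\frac{(3B)^{n+1}}{(n+1)!}.
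\]
\end{lemma}

\begin{lemma}\label{lem2}
For every $G\in\cG$,
\[
\big|\EE U_\phi(W)-\EE[\theta\phi(W)]\big|\le \frac{e^BB^{k+1}}{(k+1)!}\,\EE|\phi(W)|
+C\big(\|\widetilde\phi\|_1+\|\phi\|_\infty\big)\left\{\frac{(3B)^{n+1}}{(n+1)!}+\Lambda e^{-\kappa T^\gamma/2}\right\}.
\]
\end{lemma}

\subsection{Evaluation of the variance term}

\begin{lemma}\label{lem3}
For every $G\in\cG$,
\[
\EE U_\phi^2(W)\le C\Lambda^2\|\widetilde\phi\|_1^2,\qquad
\int U^2_\phi(w)\,dw\le 9\Lambda^2e^{6\rho T}\int\phi^2(w)e^{-4\rho w}dw .
\]
\end{lemma}

The second bound contains no derivative of $\phi$. This is why the smoothness of the noise does not enter the exponent in Theorem~\ref{th2}.

\subsection{Convergence rates and minimax optimality}

In Theorems~\ref{th1} and~\ref{th2} we take $T=(6L/\kappa)^{1/\gamma}$ and $n=\lceil2\ell_N\rceil$.

\begin{theorem}\label{th1}
Let {\rm A($\gamma$)} hold, and fix $a>0$ and $l\ge0$. Take $\rho=\min\{1,a|\nu|/8,\kappa T^{\gamma-1}/6\}$, with $k=\lceil\gamma\ell_N/2\rceil$ if $\gamma<1$ and $k=n$ if $\gamma=1$. Then the estimator \eqref{chat} satisfies
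\[
\sup_{G\in\cG}\EE(\widehat c_l-c_l)^2\le N^{-\gamma+o(1)} .
\]
For $\gamma=1$ and large $N$, the right-hand side can be replaced by $N^{-1}e^{C\ell_N}$.
\end{theorem}

\begin{theorem}\label{th2}
Let {\rm A($\gamma$)} hold, let $r>0$, and put
\begin{equation}\label{alpha}
\alpha=\Big(\frac1\gamma+\frac1{2r}\Big)^{-1}=\frac{2r\gamma}{2r+\gamma}.
\end{equation}
Take $\rho=\ell_N/T$, $k=\lceil\alpha\ell_N/2\rceil$ and $h=N^{-\alpha/(2r)}$. Then the estimator \eqref{that} satisfies
\[
\sup_{G\in\cG_r(Q)}\EE[\widehat t-t(y)]^2\le N^{-\alpha+o(1)}.
\]
\end{theorem}

When no tail condition is available, we use a minimum distance estimator of the prior.

\begin{theorem}\label{th3}
Let $f$ be continuous with $|m(i\omega)|\le C/(1+\omega^2)$, as is the case when $f$ has two integrable derivatives. Then
\[
R_N(y;\cG_0(Q))\le\exp\big\{-(2-o(1))\sqrt{\ln N\ln\ln N}\big\}.
\]
\end{theorem}

None of these three bounds can be improved over the families to which it applies. Call $f$ \emph{smooth} if it is positive and has integrable derivatives of all orders.

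\begin{theorem}\label{th4}
Fix $B,\nu,y$, $\gamma\in(0,1]$ and $a,r,A>0$, and let $Q$ be large enough in terms of $B$ and $r$. In each case below there is one density $f$, not depending on $N$, for which the stated bounds hold as $N\to\infty$ along a sequence.
\begin{enumerate}
\item[\rm(a)] The density $f$ is smooth, $\EE\exp\{\kappa|\xi|^\gamma\}<\infty$ for some $\kappa>0$, and for every fixed $l$
\[
R_N(c_l)\ge N^{-\gamma}e^{A\ell_N},\qquad R_N(y;\cG_0(Q))\ge N^{-\gamma-o(1)} .
\]
\item[\rm(b)] $\EE\exp\{\kappa|\xi|^\gamma\}<\infty$ for some $\kappa>0$, and $R_N(y;\cG_r(Q))\ge N^{-\alpha-o(1)}$ with $\alpha$ as in \eqref{alpha}.
\item[\rm(c)] The density $f$ is smooth, and $R_N(y;\cG_0(Q))\ge\exp\{-(2+o(1))\sqrt{\ln N\ln\ln N}\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
A solution of \eqref{ueq} with $\EE[U_l^2(X)\mid\theta]$ bounded on $[e^{-B},e^B]$ would give $R_N(c_l)=O(1/N)$. Hence, for the smooth family in Theorem~\ref{th4}(a), no such solution exists for any $l$, even when $\gamma=1$. The same part shows that the factor $e^{C\ell_N}$ in Theorem~\ref{th1} has the right form.
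\end{remark}

\begin{remark}
The variance bounds of Benhaddou and Connell~(2021) assume a bounded marginal density. By Example~\ref{exb}, this already places a scale family under {\rm A(1)}. Theorem~\ref{th2} then gives the exponent $2r/(2r+1)$ over $\cG_r(Q)$, whereas the exponents they state are at most $r/(r+1)$. Benhaddou and Pensky~(2013) obtained $2r/(2r+1)$ for the uniform family. What is new is that it holds for every family satisfying {\rm A(1)}.

We do not use the bias lemma of Benhaddou and Connell~(2021). Its proof has the entries $\EE[\varphi_l^{(a)}(X)^2]$ converge, as the truncation level grows, to the marginal density at $y$, although they depend neither on that level nor on $y$.
\end{remark}

\begin{remark}
If $f$ is smooth, then for every $r$ there is $Q_r$ with $\cG_0(Q)\subset\cG_r(Q_r)$. So Theorem~\ref{th2} gives $R_N(y;\cG_0(Q))\le N^{-\gamma+o(1)}$, which matches Theorem~\ref{th4}(a). In particular, every smooth scale family with a power moment has a nearly parametric rate.
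\end{remark}

\begin{remark}
The loss for $\gamma<1$ comes from estimating the scale itself. To estimate $\EE(\ln\theta\mid X=y)$, replace \eqref{D} by $\cD g=g'(s)$. The lemmas then hold with $k=1$ in $\Lambda$, with $u$ in place of $e_k(u)$ and $\theta$, and without the first term in Lemma~\ref{lem2}. The proof of Theorem~\ref{th2}, with $h=N^{-1/(2r+1)}$ and $r$ arbitrarily large, gives the risk $N^{-1+o(1)}$ for smooth $f$ under any {\rm A($\gamma$)}. For the family in Theorem~\ref{th4}(a), the posterior mean of $\ln\theta$ therefore has exponent $1$ and that of $\theta$ has exponent $\gamma$.
\end{remark}

\begin{remark}
Optimality here refers to the worst family in each class, along a sequence of sample sizes. Particular families can be easier. The density in Theorem~\ref{th4}(b) is unbounded, although the marginal densities $p$ are bounded. The estimator \eqref{that} uses $r$, $Q$ and $B$, and we make no claim about adaptation or integrated regret.
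\end{remark}

\section{Appendix}

\noindent{\bf Proof of Lemma \ref{lem1}.}
By \eqref{nodes}, $|z_j-z_{j'}|\ge|j-j'|\rho/n$. Hence
\[
\sum_{j=0}^n\max_{|z-s|\le\rho}|P_j(z)|\le\sum_{j=0}^n\frac{(2\rho)^n}{(\rho/n)^n\,j!\,(n-j)!}=\frac{(4n)^n}{n!}\le(4e)^n .
\]
Cauchy's estimates give $|\cD P_j|\le(k+1)\rho^{-k}\max_{|z-s|\le\rho}|P_j(z)|$, which proves the first bound.

Let $g(z)=e^{zu}-\sum_jP_j(z)e^{z_ju}$. On the disc $|z-s|\le2$ we have $|z-z_j|\le3$ and $|\re z|\le4$. The Hermite--Genocchi formula for the interpolation remainder gives $|g(z)|\le e^{4B}(3B)^{n+1}/(n+1)!$ there. By Cauchy's estimates, $|\cD g|$ is at most $\sum_{d\ge0}2^{-d}=2$ times this bound. Since $\cD g=e^{su}e_k(u)-\sum_jb_j(s)e^{z_ju}$, the second bound follows. $\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{lem2}.}
Fix $u\in[-B,B]$. The events $\{W\le T\}$ and $\{\xi\le T\}$ differ only when $|\xi-T|\le B$. This has probability at most $Ce^{-\kappa T^\gamma}$, by Markov's inequality and $(T-B)^\gamma\ge T^\gamma-B^\gamma$. Since $\rho\le\re z_j\le3\rho$, on that event $|e^{z_jW}|\le e^{3\rho(T+2B)}\le Ce^{\kappa T^\gamma/2}$. Therefore
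\[
\big|\EE[e^{z_jW}\II(W\le T)\mid u]-m_T(z_j)e^{z_ju}\big|\le Ce^{-\kappa T^\gamma/2}.
\]
The ratios in \eqref{U} have modulus at most one, so Fubini's theorem and Lemma~\ref{lem1} give
\[
\EE[U_\phi(W)\mid u]=\re\int\widetilde\phi(\omega)\,m_T(s)\sum_jb_j(s)e^{z_ju}\,d\omega+O\big(\|\widetilde\phi\|_1\Lambda e^{-\kappa T^\gamma/2}\big).
\]
By \eqref{par},
\begin{equation}\label{lin}
6\rho x\le\kappa x^\gamma\qquad(0\le x\le T),
\end{equation}
and so $|m_T(s)|\le C$. By Lemma~\ref{lem1}, the last integral is within $C\|\widetilde\phi\|_1(3B)^{n+1}/(n+1)!$ of
\[
e_k(u)\int\widetilde\phi(\omega)m_T(s)e^{su}d\omega=e_k(u)\,\EE[\phi(W)\II(\xi\le T)\mid u].
\]
Removing the indicator costs at most $C\|\phi\|_\infty e^{-\kappa T^\gamma}$. Finally, $|e^u-e_k(u)|\le e^BB^{k+1}/(k+1)!$. Integrating over $G$ completes the proof. $\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{lem3}.}
We have $|U_\phi(w)|\le\Lambda\|\widetilde\phi\|_1e^{3\rho w_+}\II(w\le T)$. The first bound follows from \eqref{lin} and $W_+^\gamma\le B^\gamma+\xi_+^\gamma$.

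For the second, expand $e^{(z_j-s)w}$ in its power series. For $w\le T$,
\[
U_\phi(w)=\re\sum_{d\ge0}e^{2\rho w}\frac{(\rho w)^d}{d!}V_d(w),\qquad
V_d(w)=\int e^{i\omega w}\,\widetilde\phi(\omega)\sum_jb_j(s)\frac{m_T(s)}{m_T(z_j)}\Big(\frac{z_j-s}{\rho}\Big)^dd\omega .
\]
The sum over $j$ has modulus at most $\Lambda$, so Plancherel's theorem gives $\|V_d\|_2^2\le\Lambda^2\int\phi^2(w)e^{-4\rho w}dw$. The factor $e^{2\rho w}|\rho w|^d/d!$ is at most $2^{-d}$ for $w\le0$, and at most $e^{2\rho T}(\rho T)^d/d!$ for $0\le w\le T$. The sum over $d$ of its suprema is thus at most $2+e^{3\rho T}\le3e^{3\rho T}$. The triangle inequality in $L^2$ completes the proof. $\Box$

\medskip
In the next two proofs we use that, for fixed $x>0$ and $j=\lceil x\ell_N\rceil$,
\begin{equation}\label{st}
C^j=N^{o(1)},\qquad j!=N^{x+o(1)},\qquad L^j=N^{x+o(1)}.
\end{equation}
In both, \eqref{par} holds for large $N$, $\rho^{-1}=L^{1/\gamma-1+o(1)}$ and $e^{-\kappa T^\gamma/2}=N^{-3}$. Also $\Lambda\le N^{1/2+o(1)}$, so the expression in braces in Lemma~\ref{lem2} is at most $N^{-2+o(1)}$.

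\medskip
\noindent{\bf Proof of Theorem \ref{th1}.}
The substitution $x=e^{\nu w}$ gives
\begin{equation}\label{mel}
\int\phi_l(w)e^{-sw}dw=2^v\,\Gamma(v)\,\pi_l(v),\qquad v=a/2-s/\nu,\quad \re v>0,
\end{equation}
where $\pi_l$ is a polynomial of degree exactly $l$. Our choice of $\rho$ keeps $\re v$ in $[a/4,3a/4]$, so $\|\widetilde\phi_l\|_1\le C$ by Stirling's formula.

If $\gamma<1$, Lemma~\ref{lem2} and \eqref{st} bound the bias by $N^{-\gamma/2+o(1)}$. Moreover $\Lambda=N^{(1-\gamma)/2+o(1)}$, so by Lemma~\ref{lem3} the variance is at most $C\Lambda^2/N=N^{-\gamma+o(1)}$. If $\gamma=1$, the bias is at most $N^{-2+o(1)}$. In this case $\rho$ is constant, so $\Lambda\le e^{C\ell_N}$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{th2}.}
The functions $\cK(v)e^{-2\rho hv}$ are uniformly bounded in $C^2[-1,1]$. Hence each of $\|\widetilde\phi\|_1$, $\|\phi\|_\infty$ and $\int\phi^2e^{-4\rho w}dw$ is at most $C/h\le CN$. Also $\EE|\phi(W)|\le Q\|\cK\|_1$. By Lemma~\ref{lem2} and \eqref{st},
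\[
\Big|\EE\widehat\Psi-\int\phi\Psi\Big|\le N^{-\alpha/2+o(1)}+N^{-1+o(1)} .
\]
The moment conditions on $\cK$ give $|\int\phi\Psi-\Psi(w_0)|\le Ch^r=CN^{-\alpha/2}$.

Next, $e^{6\rho T}=N^{o(1)}$ and $\Lambda^2=N^{\alpha(1/\gamma-1)+o(1)}$. Since $p\le Q$, the second bound of Lemma~\ref{lem3} and \eqref{alpha} give
\[
\operatorname{Var}\widehat\Psi\le N^{-1+\alpha/(2r)+\alpha/\gamma-\alpha+o(1)}=N^{-\alpha+o(1)}.
\]
For the ordinary kernel estimator, $\EE[\widehat p-p(w_0)]^2\le C(h^{2r}+(Nh)^{-1})\le CN^{-\alpha}$. As $p(w_0)\ge1/Q$ and $t(y)\le e^B$,
\begin{equation}\label{ratio}
|\widehat t-t(y)|\le Q|\widehat\Psi-\Psi(w_0)|+Qe^B|\widehat p-p(w_0)|,
\end{equation}
and the theorem follows. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{th3}.}
Write $S=S_N$ and $M_G(z)=\int e^{zu}dG(u)$. Consider the criterion
\[
G'\longmapsto\int\Big|N^{-1}\sum_{j=1}^Ne^{i\omega W_j}-m(i\omega)M_{G'}(i\omega)\Big|\frac{d\omega}{1+\omega^2},
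\]
which is weakly continuous on $\cG$. Let $\widehat G$ be the first member of a fixed dense sequence in $\cG$ that comes within $N^{-1/2}$ of its infimum. Let $\widehat p,\widehat\Psi$ be the values of $p(w_0),\Psi(w_0)$ under $\widehat G$, and let $\widehat t=\widehat\Psi/\max(\widehat p,1/Q)\in[0,e^B]$. Put $H=M_{\widehat G}-M_G$, an entire function with $|H(z)|\le2e^{B|\re z|}$.

At the true prior, the criterion has expectation at most $\pi N^{-1/2}$. By the triangle and Markov inequalities, outside an event of probability $Ce^{-2S}$,
\begin{equation}\label{good}
\int_{|\omega|\le \lceil e^S\rceil}|m(i\omega)H(i\omega)|\,d\omega\le N^{-1/2}e^{4S}.
\end{equation}
The exceptional event contributes at most $Ce^{-2S}$ to the risk, so assume \eqref{good}. By Fourier inversion,
\[
|\widehat p-p(w_0)|\le\int|m(i\omega)H(i\omega)|\,d\omega,\qquad
|\widehat\Psi-\Psi(w_0)|\le\int|m(i\omega)H(1+i\omega)|\,d\omega .
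\]
The range $|\omega|>\lceil e^S\rceil$ contributes at most $Ce^{-S}$ to each integral. So the first is at most $Ce^{-S}$, and by \eqref{ratio} it suffices to bound the rest of the second by $e^{-(1-o(1))S}$.

Split the remaining range into intervals $J=[j,j+1]$. Write $\max_{\omega\in J}|H(1+i\omega)|=2e^{B-\lambda}$ with $\lambda\in[0,\infty]$, and let the maximum be attained at $z_*\in1+iJ$. The intervals with $\lambda\ge S$ contribute at most $Ce^{-S}$ in total.

Suppose that $\lambda<S$. Let $P$ be the monic polynomial whose zeros are those of $H$ in $|z-z_*|\le4$, with multiplicities, and let $d$ be its degree. Jensen's formula on the disc of radius $R=S/\ln S$ about $z_*$ gives
\[
d\le\bar d:=\frac{\lambda+BR}{\ln(R/4)}=o(S).
\]
The entire function $g=H/P$ has no zeros in $|z-z_*|\le4$. It is bounded there by $2e^{6B}$, since $|P|\ge1$ on $|z-z_*|=5$. Also $|g(z_*)|\ge2e^{B-\lambda}4^{-d}$. Harnack's inequality gives
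\[
\ln\frac{2e^{6B}}{|g(z)|}\le3(5B+\lambda+d\ln4)\le4S\qquad(|z-z_*|\le2)
\]
for large $N$. In particular $|H(i\omega)|\ge e^{-4S}|P(i\omega)|$ on $J$.

Let $\eta=N^{-1/2}e^{9S}<1$ and $E_J=\{\omega\in J:|P(i\omega)|<\eta\}$. On $J\setminus E_J$ we have $|H(i\omega)|\ge N^{-1/2}e^{5S}$. By \eqref{good}, the integral of $|m(i\omega)|$ over the union of these sets is at most $e^{-S}$, so they contribute at most $Ce^{-S}$.

The set $E_J$ is empty if $d=0$. Otherwise $i\omega$ lies within $\eta^{1/d}$ of a zero of $P$ for each $\omega\in E_J$, so $E_J$ has measure at most $2\bar d\,\eta^{1/\bar d}$. Its contribution is at most
\[
\frac{C\,\bar d}{1+j^2}\exp\Big\{-\lambda-\frac{\ln(1/\eta)\ln(R/4)}{\lambda+BR}\Big\}
\le\frac{CS}{1+j^2}\exp\Big\{BR-2\sqrt{\ln(1/\eta)\ln(R/4)}\Big\},
\]
by the inequality of arithmetic and geometric means. Now $\ln(1/\eta)\sim L/2$, $\ln(R/4)\sim(\ln L)/2$ and $R=o(S)$. Summing over $j$ gives $e^{-(1-o(1))S}$, uniformly in $G$. $\Box$

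\medskip
\noindent{\bf Proof of Theorem \ref{th4}.}
We use Le Cam's two-point bound in the following form (see Tsybakov~(2009), Section 2.2 and Theorem 2.2). If two priors have marginal densities with $\int(\sqrt{p_1}-\sqrt{p_0})^2\le C/N$, and a functional differs between them by $\Delta$, then for large $N$ every estimator has mean squared error at least $c\Delta^2$ under one of them, with $c$ depending only on $C$.

The noise will contain a small component spread over a long stretch of a lattice. A $k$th difference along the lattice nearly annihilates this component, but does so much less completely after multiplication by $e^u$. By translating $f$ we may assume that $w_0=0$. This replaces $\phi_l$ by a translate, which does not affect the properties used in Step 6.

\medskip
\noindent{\bf Step 1. The family.}
Let $b=\min(B/4,1/2)$, and let $D\ge4$ be a constant to be chosen in Step~6. For a large integer $k$, define in the three cases
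\[
\text{(a)}\ \ T=Dk^{1/\gamma},\ h=k^{-5};\qquad
\text{(b)}\ \ T=4k^{1/\gamma},\ h=k^{-k/r};\qquad
\text{(c)}\ \ T=k^k,\ h=k^{-5},
\]
and put $N=\lfloor T^{2k-1}/h\rfloor$. As $k\to\infty$,
\begin{equation}\label{asy}
\text{(a)}\ \ 2k\ln k\sim\gamma L;\qquad \text{(b)}\ \ 2k\ln k\sim\alpha L;\qquad \text{(c)}\ \ 2k\ln k\sim S_N .
\end{equation}
Let $K=k\lceil9\ell_N/k\rceil$ and $\tau=b/K$, so that $b/k$ is a multiple of $\tau$. In all cases, for large $k$,
\begin{equation}\label{sizes}
L^{1/3}\le k\le\ell_N,\quad 9\ell_N\le K\le10\ell_N,\quad h\le\tau/L,\quad T\ge4k,\quad T^2\ge24L,\quad Te^k\le N .
\end{equation}

Let $\upsilon_x$ be the uniform distribution on $\tau\mathbb Z\cap[-x,x]$, and put $F=\upsilon_{2T}*(\upsilon_{T/k})^{*k}$. This law is supported on $[-3T,3T]$. It gives the same mass $\pi_*\asymp\tau/T$ to every point of $\tau\mathbb Z\cap[-T,T]$. Let $V$ be the continuous uniform distribution on $[-5T,5T]$.

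Choose large integers $k_1<k_2<\cdots$, and mark the corresponding objects with an index $j$. Let the sequence grow so fast that
\begin{equation}\label{sparse}
\sum_je^{-k_j}\le\tfrac14,\qquad \min_{j'<j}h_{j'}\ge K_j^{-1/8},\qquad \sum_{j'>j}e^{-k_{j'}}\le N_j^{-3}.
\end{equation}
Define
\[
f=\Big(1-2\sum_je^{-k_j}\Big)\nn_1+\sum_je^{-k_j}\big(F_j*\nn_{h_j}+V_j*\nn_1\big).
\]
In cases (a) and (c), $\sum_je^{-k_j}h_j^{-d}<\infty$ for every $d$, so $f$ is smooth. In cases (a) and (b), the integral of $\exp(\kappa|x|^\gamma)$ against the $j$th bracket is at most $C\exp\{\kappa(5D)^\gamma k_j\}$. So the tail condition holds with $\kappa=(5D)^{-\gamma}/2$.

From now on fix a large $j$, drop the index, and write $f=e^{-k}F*\nn_h+f^\circ$. Constants do not depend on $j$.

\medskip
\noindent{\bf Step 2. Differences.}
For $v\in\{0,1\}$, let
\[
\mu_v=\Big(\frac{\delta_0-e^{vb/k}\delta_{b/k}}2\Big)^{*k}*\Big(\frac{\delta_0-e^{v\tau/2}\delta_{\tau/2}}2\Big)^{*K}.
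\]
These measures are supported on $[0,3b/2]$, and $d\mu_1(u)=e^ud\mu_0(u)$. The measure $\mu_0$ has total mass zero and $\|\mu_0\|\le1$.

Counting lattice points gives $\|\upsilon_{T/k}*(\delta_0-\delta_{b/k})/2\|\le b/T$. With the factor $e^{b/k}$ in front of $\delta_{b/k}$, the bound becomes $b/T+b/k\le1/k$. Pairing the $k$ differences with the $k$ copies of $\upsilon_{T/k}$ gives
\begin{equation}\label{Fmu}
\|F*\mu_0\|\le(b/T)^k,\qquad\|F*\mu_1\|\le Ck^{-k}.
\end{equation}

If $\sigma\ge K^{-1/8}$, then
\[
\Big\|\nn_{\sigma/\sqrt K}*\frac{\delta_0-e^{v\tau/2}\delta_{\tau/2}}2\Big\|_1\le\frac{\tau\sqrt K}{4\sigma}+\frac\tau2\le K^{-3/8}.
\]
Since $\nn_\sigma=(\nn_{\sigma/\sqrt K})^{*K}$ and $K\ge9\ell_N$, it follows that $\|\nn_\sigma*\mu_v\|_1\le CK^{-3K/8}\le CN^{-3}$. By \eqref{sparse}, every component of $f^\circ$ has such a Gaussian factor, apart from components of total mass at most $N^{-3}$. Hence
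\begin{equation}\label{rest}
\|f^\circ*\mu_v\|_1\le CN^{-3},\qquad v=0,1 .
\end{equation}

On $[-T,T]$, $F$ agrees with $\pi_*\sum_{d\in\mathbb Z}\delta_{d\tau}$, which is invariant under translation by $b/k$. Therefore, on $[-T/2,T/2]$, the measure $e^{-k}F*\mu_1$ agrees with
\begin{equation}\label{comb}
\Pi=(-1)^k\epsilon\,\tau\sum_{d\in\mathbb Z}\big(A_+\delta_{d\tau}-A_-\delta_{(d+1/2)\tau}\big),\qquad
\epsilon=e^{-k}\frac{\pi_*}\tau\Big(\frac{e^{b/k}-1}2\Big)^k\asymp\frac{e^{-k}}T\Big(\frac b{2k}\Big)^k .
\end{equation}
Here $A_+$ and $A_-$ are the sums of $2^{-K}\binom Kde^{d\tau/2}$ over even and odd $d$ respectively, so $A_\pm\in[1/2,1]$. By \eqref{asy} and \eqref{sizes},
\begin{equation}\label{eps}
\epsilon\tau=T^{-1}k^{-k}e^{O(k)}\ge N^{-1}.
\end{equation}

\medskip
\noindent{\bf Step 3. Two priors.}
Fix a $C^\infty$ density $g_0$ supported in $[-B,B]$, with $g_0\ge c_0>0$ on $[-B/2,B/2]$. Fix a nonzero $C^\infty$ function $\psi$ supported in $[-1,1]$, with $0\le\psi\le c_0$. For $x_0\in[0,\tau]$, put
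\[
g_1=g_0+\mu_0*\psi\Big(\frac{\cdot-x_0}h\Big).
\]
The perturbation integrates to zero, is bounded by $c_0$, and is supported in $[-B/2,B/2]$. So $g_1$ is a prior density. Use the subscripts $0,1$ for the two priors and $\Delta$ for differences. With $\psi_*(u)=e^u\psi(u/h)$,
\begin{equation}\label{diff}
\Delta p=f*\mu_0*\psi\Big(\frac{\cdot-x_0}h\Big),\qquad \Delta\Psi=e^{x_0}f*\mu_1*\psi_*(\cdot-x_0).
\end{equation}

Both marginal densities are at most $\|g_0\|_\infty+c_0$, and are at least $\nn_1(B)/2$ at $0$. So both priors lie in $\cG_0(Q)$ for large $Q$.

In case (b) we also check smoothness. The derivatives of $p_0$ and $\Psi_0$ are bounded by the suprema of those of $g_0$ and $e^ug_0$. Let $g$ be $\Delta p$ or $\Delta\Psi$. Since $N^{-3}\le k^{-k}=h^r$, formulas \eqref{Fmu}, \eqref{rest} and \eqref{diff} give $\|g^{(d)}\|_\infty\le Ch^{r-d}$ for $d\le\lceil r\rceil$. For $d=\lceil r\rceil-1$ this yields
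\[
|g^{(d)}(w)-g^{(d)}(0)|\le C\min(h^{r-d},h^{r-d-1}|w|)\le C|w|^{r-d},
\]
with $C$ depending only on $B$ and $r$. By Taylor's formula, both priors lie in $\cG_r(Q)$ for large $Q$.

\medskip
\noindent{\bf Step 4. The Hellinger distance.}
The component $e^{-k}V*\nn_1$ of $f$ gives $p_0\ge ce^{-k}/T$ on $[-4T,4T]$. By \eqref{Fmu}, \eqref{rest} and Young's inequality,
\[
\|\Delta p\|_2^2\le Ch\,(e^{-2k}T^{-2k}+N^{-6}).
\]
The function $F*\mu_0*\psi((\cdot-x_0)/h)$ is supported in $[-7T/2,7T/2]$ and has bounded $L^1$ norm. With \eqref{rest} and the normal tail bound, this gives
\[
\int_{|w|>4T}|\Delta p|\le C(e^{-T^2/8}+N^{-3})\le CN^{-3}.
\]
As $(\sqrt{p_1}-\sqrt{p_0})^2\le\min\{(\Delta p)^2/p_0,|\Delta p|\}$, we obtain from \eqref{sizes} and the definition of $N$ that
\[
\int(\sqrt{p_1}-\sqrt{p_0})^2\le ChT^{1-2k}+CN^{-3}\le C/N .
\]
So the two-point bound applies for every $x_0\in[0,\tau]$.

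\medskip
\noindent{\bf Step 5. The Bayes rule.}
Take $x_0=0$, and let $\zeta=\nn_h*\psi_*$. Then $\zeta(0)\ge c$. For $|x|\ge\tau/2$, \eqref{sizes} gives $\zeta(x)\le C\exp\{-(L/2-1)^2/2\}\le N^{-3}$. The measure $F*\mu_1$ is supported on $(\tau/2)\mathbb Z$ and has bounded norm. Isolating its atom at $0$ and using \eqref{rest}--\eqref{eps}, we get $|\Delta\Psi(0)|\ge c\,\epsilon\tau$.

On the other hand, $|\Delta p(0)|\le C(e^{-k}(b/T)^k+N^{-3})$, so by \eqref{sizes}
\[
\frac{|\Delta p(0)|}{\epsilon\tau}\le\frac{CT}\tau\Big(\frac{2k}T\Big)^k+\frac C{N^2}\le\frac{Ck\,2^{-k}}\tau+\frac C{N^2}\longrightarrow0 .
\]
Since $\Delta t(y)=\{\Delta\Psi(0)-t_0(y)\Delta p(0)\}/p_1(0)$, the minimax risk is at least
\[
c(\epsilon\tau)^2=T^{-2}k^{-2k}e^{O(k)}.
\]
By \eqref{asy}, this is $N^{-\gamma+o(1)}$ in case (a) and $N^{-\alpha+o(1)}$ in case (b). In case (c) it is $k^{-4k}e^{O(k)}=\exp\{-(2+o(1))S_N\}$.

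\medskip
\noindent{\bf Step 6. The Laguerre coefficients.}
Consider case (a), and let $\Phi(x)=\int\phi_l(x+w)\zeta(w)dw$. Since $|\phi_l(w)|\le Ce^{-a|\nu w|/2}$, the same bound holds for $\Phi$. By \eqref{Fmu}--\eqref{comb} and \eqref{diff},
\begin{equation}\label{dc}
e^{-x_0}\Delta c_l=e^{-x_0}\int\phi_l\,\Delta\Psi=I(x_0)+O\big(k^{-k}e^{-a|\nu|T/4}+N^{-3}\big),
\end{equation}
where $I(x_0)=\int\Phi(x+x_0)\,d\Pi(x)$ has period $\tau$. For $\omega=2\pi/\tau$,
\[
\max_{0\le x_0\le\tau}|I(x_0)|\ge\Big|\frac1\tau\int_0^\tau I(x)e^{-i\omega x}dx\Big|
=\epsilon(A_++A_-)\Big|\int\phi_l(w)e^{-i\omega w}dw\Big|\,\Big|\int\zeta(w)e^{i\omega w}dw\Big| .
\]
The last factor is at least $ch$, because $\omega h\le2\pi/L$. By \eqref{mel} and Stirling's formula, the factor before it is at least $e^{-2\omega/|\nu|}$ for large $\omega$. Moreover $\omega\le20\pi\ell_N/b$ and $\ell_N\sim2k/\gamma$. Hence, for large $k$,
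\[
\max|I|\ge2k^{-k}e^{-C_1k},
\]
where $C_1$ depends only on $b,\nu,\gamma$, and not on $D$ or $l$.

Since $T\ge Dk$, the error in \eqref{dc} is negligible once $a|\nu|D/4>C_1$. For a suitable $x_0$ we then have $|\Delta c_l|\ge k^{-k}e^{-C_1k}$. Finally, $N\ge T^{2k-1}$ gives $k^{-2k}\ge N^{-\gamma}D^{2\gamma k}T^{-\gamma}$. Therefore
\[
R_N(c_l)\ge cN^{-\gamma}T^{-\gamma}\exp\{2k(\gamma\ln D-C_1)\}\ge N^{-\gamma}e^{A\ell_N}
\]
for large $k$, provided that $D$ also satisfies $\gamma(\gamma\ln D-C_1)>A$. $\Box$

\end{document}
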